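# Diversity-aware $k$-median: A $(2+\epsilon)$-approximation parameterized by the number of groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the diversity-aware $k$-median problem the facilities belong to $t$ possibly overlapping groups $F_1,\dots,F_t$. One seeks $k$ facilities of minimum $k$-median cost, at least $r_i$ of which lie in $F_i$. Thejaswi, Ordozgoiti and Gionis proved that the problem admits no approximation factor in general, and gave an $8$-approximation for disjoint groups. They asked whether some parameter confines the hardness. Later algorithms for overlapping groups achieve good factors in time exponential in $k$. We show that the number of groups alone suffices: a randomized $(2+\epsilon)$-approximation can be computed in time $f(t,\epsilon)\,n^{O(1)}$. The budget, the requirements and the overlaps are arbitrary, and no constraint is violated.

## 1 Introduction

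When a few data points are selected to stand for a population, it matters who is selected. Diversity-aware clustering, introduced by Thejaswi, Ordozgoiti and Gionis [19], addresses this concern by prescribing a minimum number of cluster centers from each protected group. The groups are often few, while the solution and the requirements are large, as in the following two scenarios.

**Citizens' assemblies:** An assembly has hundreds of seats. Its quotas concern a handful of overlapping categories, and each quota is a fixed share of the seats.

**Data-set summaries:** Thousands of representative records are chosen for labeling. A fixed share of them must come from each of a few languages or sources.

For overlapping groups, even finding a feasible solution is NP-hard, and W[2]-hard with respect to $k$ [19]. Good approximations are known when both $k$ and $t$ are parameters [17,18], but this does not cover the scenarios above. We remove the parameter $k$ and obtain the factor $2+\epsilon$. Table 1 compares this result with earlier work. To our knowledge, it improves the published polynomial-time factors for every fixed $t\ge2$, even for disjoint groups.

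**Table 1.** Overview of results.

| Groups | Approx. factor | Running time | Reference |
|---|---|---|---|
| intersecting | inapproximable | $f(k)\,n^{O(1)}$ | [19] |
| intersecting | $1+2/e+\epsilon$ | $f(k,t,\epsilon)\,n^{O(1)}$ | [17,18] |
| disjoint | $8$ | $O(k^{t-1})$ calls to an LP | [19] |
| disjoint | $7.081+\epsilon$ | polynomial | [11] |
| two, disjoint | $5+\epsilon$ | $n^{f(\epsilon)}$ | [8] |
| **intersecting** | $2+\epsilon$ | $f(t,\epsilon)\,n^{O(1)}$ | **Theorem 1** |

The proof has two parts. The first is a rounding procedure that may open a bounded number of extra facilities of some kinds, but none of the other kinds. The second shows that, for each kind of facility, either a near-optimal solution leaves room for these extra facilities, or it is rigid enough to be handled without any.

Section 2 reviews earlier work and Section 3 states the main theorem. The rounding procedure is in Section 4 and the full algorithm in Section 5. Section 6 concludes, and Section 7 contains two deferred proofs.

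## 2 Related work

For disjoint groups, Thejaswi et al. [19] reduce the problem to matroid median and apply Swamy's $8$-approximation [16]. Krishnaswamy, Li and Sandeep [11] improved that factor to $7.081+\epsilon$. For two disjoint groups, a factor $3+\epsilon$ is stated in [19]. The tight analysis of local search by Friggstad and Zhang [8] gives $5+\epsilon$, which is the figure reported in the later account [17]. Our factor is below both.

The work closest to ours is that of Thejaswi et al. [17,18] on intersecting groups. They partition the facilities by group membership, as we do, and then apply the framework of Cohen-Addad et al. [7] for parameter $k$. Gadekar and Thejaswi [9] study a capacitated version. Mixed integer programs with one integer variable per membership class were used for multicovering by Bredereck et al. [3].

For $k$-median without groups, the factor $2+\epsilon$ is due to Cohen-Addad et al. [6] and, by a different method, to Byrka et al. [4]. A recent manuscript of OpenAI [15] gives $1+2/e+\epsilon$, matching the lower bound of [10]. These results concern a single cardinality constraint.

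We borrow several ideas from this line of work. The process that opens a facility and erases its neighbors comes from [4], and the splitting of large steps from [4,5]. Lemma 1 is modeled on the preprocessing in [4,5,15]. Treating instances that are sensitive to the budget separately follows [6,13]. Locating a center in a ball around a client follows [6,7]. We also use Mettu–Plaxton radii [14], distance sampling [2] and color-coding [1].

The new ingredients are the analysis of the process when some facilities cannot be opened in excess (Lemma 3), the structure lemma for several budgets (Lemma 4), and the averaging argument of Section 5.3. The last of these replaces the enumeration of facilities in [13].

## 3 Problem statement and complexity

The input consists of a nonempty set of clients $C$ and a set of facilities $F$ in a metric space with rational distances $d$, groups $F_1,\dots,F_t\subseteq F$, requirements $r_1,\dots,r_t$, and a budget $k\ge1$. Distinct points may be at distance zero. A set $S\subseteq F$ is *feasible* if $|S|=k$ and $|S\cap F_i|\ge r_i$ for all $i$. The problem Div-$k$-Median asks for a feasible set minimizing $\mathrm{cost}(S)=\sum_{j\in C}d(j,S)$. We write $\mathrm{OPT}$ for the optimum and $n$ for the length of the input.

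### 3.1 Fixed-parameter approximability

**Theorem 1.** *There are a computable function $f$ and a randomized algorithm that, given an instance of Div-$k$-Median and $\epsilon>0$, runs in time $f(t,\epsilon)\,n^{O(1)}$ and returns a feasible solution whenever one exists. With probability at least $1-2^{-n}$, its cost is at most $(2+\epsilon)\mathrm{OPT}$. The exponent of $n$ is an absolute constant. The same holds if upper bounds on $|S\cap F_i|$ are also imposed.*

Under the usual complexity assumptions, the parameter $t$ can be neither dropped nor replaced by $k$ [19], and no factor below $1+2/e$ is possible even without groups [10].

Besides elementary linear programming, we use one external result, **Lenstra's theorem** [12]. It states that a mixed integer linear program with $q$ integer variables, and any number of real variables, can be solved in time $f(q)$ times a fixed polynomial in its length.

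### 3.2 Colors and normalization

The *color* of a facility is the set of groups containing it. There are $q\le2^t$ colors. Let $\#(S)\in\mathbb Z^q$ count the facilities of each color in $S$. The vectors $\#(S)$ of feasible sets are the integer points $\mathbf k=(k_c)$ of an explicit polytope $\mathcal P$. It is given by the budget, the group constraints, and $0\le\mathbf k\le\#(F)$. Lenstra's theorem therefore finds a feasible solution if there is one. Moreover, any set $S$ with $\#(S)\le\mathbf k$, for an integer point $\mathbf k\in\mathcal P$, can be padded to a feasible set at no extra cost.

We assume that $1/\epsilon$ is a sufficiently large integer. The notation $O(\cdot)$ hides absolute constants.

Scale the distances to integers and try all bounds $U=1,2,4,\dots$. Given $U\ge\mathrm{OPT}$, it suffices to find a solution of cost $2\,\mathrm{OPT}+O(\epsilon)U$. Indeed, the least such $U$ is at most $2\,\mathrm{OPT}$ unless $\mathrm{OPT}=0$, and in that case an integer cost of $O(\epsilon)$ is zero. From now on we rescale so that $U=1$.

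## 4 Approximable instances

We first round instances in which a bounded surplus is allowed for one part of the facilities.

### 4.1 Instances with slots

A *slot instance* consists of clients $J$, a nonempty set $I$ of *fixed* facilities that are open for free, a set $G$ of colored *spare* facilities, and at most $m$ *slots*. A slot is a multiset of facilities, called *options*, exactly one of which is opened.

The *proxy* $g(h)$ of an option $h$ is a facility of $I\cup G$ nearest to $h$. There are two kinds of slots.

- In a *ball slot*, all options lie within a given distance $R$ of a common point, and we set $R_h=R$.
- In a *proxy slot*, we set $R_h=d(h,g(h))$.

Put $\hat d(j,h)=\max\{d(j,h),R_h\}$ for options, and $\hat d=d$ for spare and fixed facilities.

A *fractional solution* $y$ gives each spare facility a mass in $[0,1]$ and each slot a probability distribution on its options. By convention, fixed facilities have mass $2$. Let $V_j$ be the minimum of $\sum_i x_i\hat d(j,i)$ over all $0\le x\le y$ with $\sum_i x_i=1$. The *fractional cost* is $V=\sum_jV_j$.

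Let $Y$ consist of one option from each slot, drawn independently according to $y$. For a set $T$, let $D_j(T)$ be the maximum of $d(j,T\cup Y)$ over all possible $Y$. Let $G_c$ be the set of spare facilities of color $c$. Finally, put
$$\eta=\epsilon^4,\qquad \theta=\frac{\epsilon\eta^2}{16q},\qquad \Lambda(m)=q+m+\frac{4q}{\epsilon\eta}+\frac{q/\theta+m+m^2}{\epsilon}.$$

**Theorem 2.** *Given a fractional solution $y$, one can sample a set $I\subseteq T\subseteq I\cup G$, independent of $Y$, such that:*

1. *with probability at least $1-2\epsilon$, the set $T\setminus I$ has at most $y(G_c)+\Lambda(m)$ facilities of every color $c$;*
2. $\mathbb E\sum_j d(j,T\cup Y)\le(2+O(\epsilon))V$;
3. $\mathbb E\sum_j D_j(T)=O(V)$.

*The expected running time is polynomial in the input length, $q$, $m$ and $1/\epsilon$.*

The rest of this section proves Theorem 2.

### 4.2 The rounding process

We begin by freeing some mass in each color, in proportion to how fractional that color is. A *piece* is a copy of a spare facility with a mass in $(0,1]$.

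**Lemma 1.** *In polynomial time, the masses on $G$ can be replaced by pieces with masses $y'_i$ such that the fractional cost is at most $(1+O(\epsilon))V$ and, for every color $c$,*
$$\sum_{i\text{ of color }c}y'_i+\frac\eta2N_c\le y(G_c)+q+m,\qquad\text{where}\quad N_c=\sum_{i\text{ of color }c}y'_i(1-y'_i).$$

The proof is in Section 7.1. Below, $y_i$ and $V_j$ refer to the new solution, while $y(G_c)$ keeps its original meaning.

**Initialization.** Draw $m/\epsilon$ options from each slot according to $y$, independently of each other and of $Y$. Let $T_0$ consist of $I$ and the proxies of these options, and set $T=T_0$. The *items* are the pieces and the options of positive mass. For a piece $i$ put $g(i)=i$. Initially all items are *alive*.

**Lists.** Let $A$ be the current set of alive items. Each $i\in A$ takes weights $0\le w_{is}\le y_s$ on the items $s\in A$, of total $\min\{1,y(A)\}$, in order of increasing $d(i,g(s))$. A piece takes itself first, so $w_{ii}=y_i$. For $s\in A$ define
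$$\ell_{sc}=\frac1{y_s}\sum_{i}y_iw_{is},\qquad \lambda_s=1+\sum_c\frac{\ell_{sc}}{\theta(N_c+1)},$$
where the first sum is over the alive pieces $i\ne s$ of color $c$.

**Events.** The process runs in continuous time until $A$ is empty. The lists are recomputed after every event.

- Each $s\in A$ *rings* at rate $\lambda_sy_s$. Then $g(s)$ is added to $T$, and each $i\in A$ dies independently with probability $w_{is}/(\lambda_sy_s)$.
- Each $i\in A$ also dies spontaneously at rate $1-\sum_sw_{is}$.

Every alive item dies at total rate exactly $1$, so its expected lifetime is $1$.

### 4.3 The number of facilities

**Lemma 2.** *The process satisfies part 1 of Theorem 2, and its expected number of events is polynomial.*

*Proof.* Let $N_c(A)$ be the sum of $y_i(1-y_i)$ over the alive pieces of color $c$. Its expected integral over time is $N_c$. Since $\sum_{s\ne i}w_{is}\le1-y_i$ for each piece $i$, we have $\sum_sy_s\ell_{sc}\le N_c(A)$.

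Call a ring of $s$ *proper* if $s$ is a piece and dies at that ring. An alive piece $s$ rings properly at rate $y_s$. The other rings have total rate $\sum_sy_s(\lambda_s-1)$ plus the mass of the alive options. Their expected number is therefore at most $q/\theta+m$. With probability at least $1-\epsilon$, there are at most $(q/\theta+m)/\epsilon$ of them. Every remaining event kills an item, which bounds the number of events.

Let $X_c$ be the number of proper rings of color $c$ plus the mass of the alive pieces of color $c$. This is a martingale. At a ring of $s$, it increases by $1-y_s$ if the ring is proper and of color $c$. It also decreases by the mass of the other pieces of color $c$ that die. That mass has mean $\ell_{sc}/\lambda_s\le\theta(N_c+1)$, and its variance is at most its mean.

Including spontaneous deaths, the quadratic variation of $X_c$ grows at expected rate at most
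$$N_c(A)+\big(\theta(N_c+1)+1\big)\sum_sy_s\ell_{sc}+N_c(A)\le(\theta N_c+4)N_c(A).$$
So its final variance is at most $\theta N_c^2+4N_c$. By Chebyshev's inequality, with probability at least $1-\epsilon/q$ the total increase of $X_c$ is at most
$$\sqrt{\frac q\epsilon\big(\theta N_c^2+4N_c\big)}\le\frac{\eta N_c}4+\sqrt{\frac{4qN_c}\epsilon}\le\frac{\eta N_c}2+\frac{4q}{\epsilon\eta}.$$
The claim follows from Lemma 1, the bound $|T_0\setminus I|\le m^2/\epsilon$, and a union bound. ∎

### 4.4 The connection cost

**Lemma 3.** *Every client $j$ satisfies $\mathbb E\,d(j,T\cup Y)\le(2+120\epsilon)V_j$ and $\mathbb E\,D_j(T)\le e(2+120\epsilon)V_j$.*

*Proof.* Fix an assignment $x$ attaining $V_j$, and condition on $T_0$. Write
$$d_i=\hat d(j,i),\qquad d_i^+=d(j,g(i)),\qquad u=d(j,I\cup G).$$
Every option $h$ satisfies $d_h^+\le2d_h+u$. In a proxy slot we have $d_h^+\le2d_h$, and in a ball slot we have $D_j(T_0)\le3d_h$.

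**Safe options.** Call an option $h$ *safe* if $D_j(T_0)\le2d_h+\min\{d_h,u\}$. By the three inequalities above, an unsafe option of either kind satisfies
$$d_h^+<d(j,T_0)\qquad\text{and}\qquad u\le2d_h.\tag{1}$$
Let $\zeta$ be the $x$-mass of the unsafe options. A fresh draw from a slot has a strictly nearer proxy than all $m/\epsilon$ initial draws with probability at most $\epsilon/m$. Since $x\le y$, it follows that $\mathbb E\,\zeta\le\epsilon$ over the choice of $T_0$.

Let $\mu$ be the $x$-mass of the safe options, and put $\nu=1-\mu$. Suppose first that $\mu>0$. Let $\bar d$ be the $x$-weighted average of $d_h$ over the safe options, and put $u'=\min\{u,\bar d\}$ and $b=2\bar d+u'$. Some safe option has $d_h\le\bar d$, so $D_j(T_0)\le b$. Define the nondecreasing function
$$W(r)=\min\big\{r,\ e^{-\mu}\min\{r,b\}+(1-e^{-\mu})\bar d\big\}.$$
If $\mu(r)$ is the safe mass with $d_h\le r$, then by convexity
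$$\Pr[d(j,Y)>r]\le e^{-\mu(r)}\le e^{-\mu}+(1-e^{-\mu})\big(1-\mu(r)/\mu\big).$$
For any $T\supseteq T_0$ with $\delta=d(j,T)$, we have $D_j(T)\le\min\{\delta,b\}$. Integrating up to this value gives
$$\mathbb E_Y\,d(j,T\cup Y)\le W(\delta),\qquad D_j(T)\le e\,W(\delta).\tag{2}$$

Since $e^{-\mu}\le1-\mu/2$ and $u'\le\bar d$,
$$e^{-\mu}b+(1-e^{-\mu})\bar d=\bar d+e^{-\mu}(\bar d+u')\le2\bar d+\nu u'=\nu b+2\mu\bar d.$$
Together with $e^{-\mu}\ge\nu$, this gives, for all $r\ge0$,
$$W(r)\le\nu r+2\mu\bar d,\qquad \mu W(r)\le\mu\nu u+2\mu\bar d.\tag{3}$$
If $\mu=0$, then (2) and (3) hold with $W(r)=r$ and $\bar d=0$.

By (2), it suffices to prove $\mathbb E\,W(\delta)\le(2+120\zeta)V_j$ for the final value of $\delta$. If $\nu\le1/20$, then $W(\delta)\le(1+2e^{-\mu})\bar d\le2\mu\bar d\le2V_j$. So assume $\nu>1/20$.

**The potential.** The *entries* are the elements of the support of $x$ other than the safe options. Fixed facilities count as dead entries. By (1) and the definition of $u$, every entry $i$ satisfies $u\le2d_i$. Put $\xi_i=x_i/\nu$, so that $\sum_i\xi_i=1$, and put $\Gamma_i=2\nu d_i+2\mu\bar d$.

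In a state with $\delta=d(j,T)$, let $W_\delta(r)=W(\min\{\delta,r\})$ and
$$\varphi_i(r)=\begin{cases}\min\{W_\delta(r),\Gamma_i\}&\text{if $i$ is alive,}\\ W_\delta(r)&\text{if $i$ is dead,}\end{cases}\qquad\psi_i(r)=W_\delta(r)-\varphi_i(r).$$
Both functions are nondecreasing. The potential is $\Phi=\sum_i\xi_i\varphi_i(\infty)$. At the end of the process $\Phi=W(\delta)$. At the start $\Phi\le\sum_i\xi_i\Gamma_i=2V_j$, because a fixed entry has $W(\delta)\le W(d_i)\le\Gamma_i$ by (3).

**The drift.** At each ring we account first for the opening and then for the deaths. Openings never increase $\Phi$. An alive entry $s$ rings at rate at least $x_s=\nu\xi_s$, and its opening decreases $\Phi$ by $\sum_i\xi_i\big(\varphi_i(\infty)-\varphi_i(d_s^+)\big)$.

If entry $i$ dies at a ring of $s$, then $\Phi$ increases by at most $\xi_i\psi_i\big(d_i+d(i,g(s))\big)$. If it dies spontaneously, $\Phi$ increases by $\xi_i\psi_i(\infty)$. Among all weights on $A$ that are bounded by $y$ and have total at most $1$, the nearest-first list minimizes the resulting bound on the rate of increase. We may therefore use instead the weights $x_s$ on the alive entries. For these, $d(i,g(s))\le d_i+d_s^+$. So the death of $i$ contributes at most
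$$\xi_i\Big[\psi_i(\infty)-\sum_{s\text{ alive}}\nu\xi_s\big(\psi_i(\infty)-\psi_i(2d_i+d_s^+)\big)\Big].$$
Adding up, the drift of $\Phi$ is at most
$$\sum_{s\text{ alive}}\ \sum_i\xi_s\xi_i\Big[\psi_s(\infty)-\nu\big(W(\delta)-\beta_{is}\big)\Big],\qquad\beta_{is}=\varphi_i(d_s^+)+\psi_i(2d_i+d_s^+).$$

We have $\beta_{is}\le W_\delta(2d_i+d_s^+)\le W(\delta)$, so the bracket is nonpositive if $\psi_s(\infty)=0$. Otherwise the bracket equals $\mu W(\delta)+\nu\beta_{is}-\Gamma_s$, which by (3) is at most
$$\nu(\mu u+\beta_{is}-2d_s).\tag{4}$$

- If $s$ is a piece, then $d_s^+=d_s\ge u$. Also $\varphi_i(d_s)\le d_s$, and (3) gives $\psi_i(2d_i+d_s)\le\nu d_s$. So (4) is at most $\nu\mu(u-d_s)\le0$.
- If $s$ is an unsafe option, then $\beta_{is}\le2d_i+2d_s+u$. So (4) is at most $\nu(2d_i+2u)\le6\nu d_i$.

The drift is thus at most $6V_j/\nu\le120V_j$ times the $x$-mass of the alive unsafe options. Each of them has expected lifetime $1$, so the expected final potential is at most $(2+120\zeta)V_j$. ∎

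Lemmas 1–3 prove Theorem 2.

## 5 Proposed method

We now reduce Div-$k$-Median to slot instances. To *guess* means to choose uniformly at random. Unless stated otherwise, the number of choices is bounded by a function of $q$ and $\epsilon$.

### 5.1 Spare colors and cores

Put $K=2+4/\epsilon$ and $\Delta_{q+1}=1$. For $\ell=q,\dots,0$ define
$$\gamma_\ell=\frac{\epsilon}{q\Delta_{\ell+1}},\quad\gamma'_\ell=\frac{\gamma_\ell}{12K},\quad m_\ell=4\Big(3q\Delta_{\ell+1}+\frac2{\gamma'_\ell}\Big),\quad\Delta_\ell=2\Delta_{\ell+1}+\Lambda(m_\ell).$$
Let $\mathbf k^*$ be the count vector of an optimal solution. Call a set $Q$ of colors *good* if some $O\subseteq F$ satisfies
$$\mathrm{cost}(O)\le\mathrm{OPT}+|Q|\epsilon/q,\qquad\#(O)\le\mathbf k^*-\Delta_{|Q|}\mathbf 1_Q.\tag{5}$$
The empty set is good. Fix a largest good set $Q$, which the algorithm guesses, and a witness $O$, which is used only in the analysis. Note that $\mathrm{cost}(O)\le2$.

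We write $\Delta,m,\gamma,\gamma'$ for the constants with index $|Q|$. The facilities with a color in $Q$ are *spare*, and they form the set $G$. All other facilities are *scarce*. Assign each client to a nearest facility of $O$.

The next lemma locates all but a bounded number of the scarce facilities of $O$. It is proved in Section 7.2.

**Lemma 4.** *Given $Q$, one can compute in polynomial time a set $\mathcal A$ of facilities, called cores, pairwise disjoint sets $B_a\ni a$ of scarce facilities, and pairwise disjoint zones $Z_a\subseteq C$, for $a\in\mathcal A$, with the following properties.*

1. *The core $a$ minimizes $\sum_{j\in Z_a}d(j,\cdot)$ over $B_a$.*
2. *If $j\notin Z_a$ and $i,i'\in B_a$, then $d(j,i)\le(1+\epsilon)d(j,i')$.*
3. *There are sets $H\subseteq O$ and $\mathcal U\subseteq\mathcal A$, each of size at most $m$, such that $O\setminus H$ consists of spare facilities and of one facility $o_a\in B_a$ for each $a\in\mathcal A\setminus\mathcal U$. All clients of $Z_a$ are assigned to $o_a$. Every $a\in\mathcal U$ satisfies $d(a,O)=d(a,H)$.*

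We cannot afford to enumerate $H$ or $\mathcal U$. Instead, the algorithm works in *phases* and maintains a set $X$ of cores, initially empty. We analyze a phase under the assumption $X\subseteq\mathcal U$. The phase will produce either a good solution or a short list containing a new element of $\mathcal U$.

### 5.2 Constructing the slots

The cores outside $X$ are *active*. Let $I$ consist of the active cores and of one dummy facility, whose distance to every other point is the diameter plus $3$. Let $J$ be the set of clients outside the active zones. For $o\in H$, let $J_o$ be the set of clients of $J$ assigned to $o$.

**Lemma 5.** *With probability at least $1/(f_1(q,\epsilon)\log^m n)$, for a computable $f_1$, one can construct a slot for each $o\in H$ that contains $o$ and only facilities of the color of $o$, such that*
$$\sum_{j\in J_o}\hat d(j,o)\le(1+\epsilon)\Big(\sum_{j\in J_o}d(j,o)+\frac\epsilon m\Big).$$

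*Proof.* Guess $|H|$ and the colors of its members. If $J_o=\emptyset$, use a proxy slot containing the whole color class. For every other $o$, define $R_o^*$ by
$$\sum_{j\in J_o}\max\{R_o^*-d(j,o),0\}=\epsilon/m.$$
Then $R_o^*\ge\epsilon/(mn)$ and $|J_o|R_o^*\le3$.

Start with $P=I\cup G$. Repeat $m$ times: add to $P$ a client $j\in J$, drawn with probability proportional to $d(j,P)$. Skip the step if all these distances are zero.

Before a step, let $o$ maximize $\chi=d(o,P)/R_o^*$, and suppose that $\chi>1$. By Lemma 4,
$$\sum_{j\in J}d(j,P)\le(1+\epsilon)\,\mathrm{cost}(O)+3m\chi\le6m\chi.$$
Each $j\in J_o$ within distance $R_o^*$ of $o$ has $d(j,P)\ge\chi(R_o^*-d(j,o))$. These clients contribute at least $\chi\epsilon/m$, so one of them is drawn with probability at least $\epsilon/(6m^2)$. Hence, with probability at least $(\epsilon/6m^2)^m$, we end with $d(o,P)\le R_o^*$ for all $o$.

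If $d(o,I\cup G)\le R_o^*$, use a proxy slot containing the whole color class. Otherwise, guess a sampled client within distance $R_o^*$ of $o$, and a power $R$ of $1+\epsilon$ in $[R_o^*,(1+\epsilon)R_o^*]$. Use the ball slot of radius $R$ around that client. We also guess which case applies to each $o$. There are $O(\epsilon^{-1}\log(mn/\epsilon))$ choices for each radius. The cost bound follows from the definition of $R_o^*$. ∎

### 5.3 The mixed integer relaxation

The slot instance treats all active cores as open, whereas the cores of $\mathcal U\setminus X=\{a_1,\dots,a_p\}$ should be closed. We will close $p$ similar cores in their place.

**Types.** Let $z_a(c)$ be the minimum of $\sum_{j\in Z_a}d(j,i)$ over the facilities $i\in B_a$ of color $c$. Set it to $\infty$ if there is no such facility or if the minimum exceeds $2$. The *type* of $a$ is the vector $(\lfloor mz_a(c)/\epsilon\rfloor)_c$. There are at most $(2m/\epsilon+2)^q$ types.

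Guess $p$. For each $\ell\le p$, guess the type $\tau_\ell$ of $a_\ell$ and the slot $\sigma(\ell)$ of a facility of $H$ nearest to $a_\ell$.

A *remainder* is a set obtained from the active cores by deleting $p$ distinct cores of types $\tau_1,\dots,\tau_p$. Between any two remainders there is a type-preserving bijection that moves at most $m$ cores. Thus:

> (R) An assignment of colors to one remainder, of finite $z$-cost, transfers to any other remainder with the same color counts and at most $\epsilon$ more $z$-cost.

Fix an arbitrary remainder $\mathcal A^\circ$. The set $\mathcal A\setminus\mathcal U$ is also a remainder.

**Closing prices.** For $j\in J$, let $a(j)$ be a nearest active core, if there is one. The price of closing $a$ in favor of a facility $h$ is
$$\pi(a,h)=d(a,h)\cdot\big|Z_a\cup\{j\in J: a(j)=a,\ d(j,a)\le\epsilon\,d(a,h)\}\big|.$$
If $p>0$, give each active core a uniformly random label in $\{1,\dots,p\}$. With probability at least $m^{-m}$, each $a_\ell$ receives label $\ell$. We count this event among the guesses.

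The algorithm keeps a list $\mathcal N$ of cores that may not be closed. Initially it contains the active cores with $\sum_{j\in Z_a}d(j,a)>\epsilon/m$. By parts 1 and 3 of Lemma 4, there are at most $2m/\epsilon+m$ of them. For an option $h$ of slot $\sigma(\ell)$, let $a(\ell,h)$ minimize $\pi(\cdot,h)$ over the active cores outside $\mathcal N$ with label $\ell$ and type $\tau_\ell$.

**The program.** The only integer variables are the coordinates of $\mathbf k\in\mathcal P$. The real variables are:

- a fractional solution $y$ of the slot instance;
- assignments $0\le x_{ij}\le y_i$ with $\sum_ix_{ij}=1$, for $j\in J$;
- for each $a\in\mathcal A^\circ$, a probability distribution $(v_{ac})_c$ on the colors with $z_a(c)<\infty$.

With $s_c$ the number of slots of color $c$, we require
$$y(G_c)+\sum_av_{ac}+s_c+\Delta\cdot\mathbf 1[c\in Q]\le k_c\qquad\text{for all }c,\tag{6}$$
and we minimize
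$$2\sum_{j\in J}\sum_ix_{ij}\hat d(j,i)+\sum_{a,c}v_{ac}z_a(c)+\sum_{\ell=1}^p\ \sum_{h\in\sigma(\ell)}y_h\,\pi\big(a(\ell,h),h\big).\tag{7}$$

**Lemma 6.** *If the guesses are correct and $\mathcal N\cap\mathcal U=\emptyset$, the program has a solution of value at most $2\,\mathrm{OPT}+O(\epsilon)$.*

*Proof.* Take $\mathbf k=\mathbf k^*$. Open the spare facilities of $O\setminus H$, and choose each $o\in H$ in its own slot. Obtain $v$ by applying (R) to the colors of the facilities $o_a$. Then (5) implies (6). The middle term of (7) is at most $\epsilon$ plus the cost in $O$ of the zones of $\mathcal A\setminus\mathcal U$.

Let $o$ be the option chosen in $\sigma(\ell)$, and put $r=d(a_\ell,o)=d(a_\ell,O)$. The core $a_\ell$ is eligible, so the $\ell$-th price is at most $\pi(a_\ell,o)$. The zone contributes
$$r|Z_{a_\ell}|\le\frac\epsilon m+\sum_{j\in Z_{a_\ell}}d(j,O).$$
Assign each client $j\in J$ counted in $\pi(a_\ell,o)$ to the fixed facility $a_\ell$. Since $d(j,O)\ge(1-\epsilon)r$, its total contribution to (7) is at most $r+2\epsilon r\le2d(j,O)$.

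Assign all other clients of $J$ as in $O$, using $a$ in place of $o_a$. By part 2 of Lemma 4 and by Lemma 5, the total value is at most $2(1+\epsilon)\,\mathrm{cost}(O)+O(\epsilon)$. ∎

**Averaging.** A solution of the program may close a core on which other clients depend. We therefore make the closing of each core unlikely.

Put $M=\epsilon^{-2}$, and solve the program in $M^{q+1}$ successive rounds by Lenstra's theorem. In a round, the *closing mass* of a core $a$ with label $\ell$ is the total mass of the options $h\in\sigma(\ell)$ with $a(\ell,h)=a$. It is at most $1$, and the closing masses sum to $p$. After each round, add to $\mathcal N$ all cores of closing mass greater than $1/M$. Stop early if the program is undefined or infeasible. The final list satisfies
$$|\mathcal N|\le2m/\epsilon+m+mM^{q+2}.\tag{8}$$

Suppose that the final list avoids $\mathcal U$. Then Lemma 6 applies in every round. By the pigeonhole principle, some $M$ rounds have vectors $\mathbf k$ that are congruent modulo $M$. Average their solutions, keeping options from different rounds as distinct copies, each with the cores $a(\ell,h)$ of its own round. The average has the following properties.

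- Its vector $\mathbf k$ is an integer point of $\mathcal P$, and (6) holds.
- Its value (7) is at most $2\,\mathrm{OPT}+O(\epsilon)$.
- Every core has closing mass at most $2/M$, because its mass exceeds $1/M$ in at most one round.

### 5.4 Rounding the average

Apply Theorem 2 to the averaged solution to obtain $T$ and $Y$. For each $\ell$, *close* the core $a(\ell,h)$, where $h$ is the option drawn from $\sigma(\ell)$. These cores have distinct labels, so the other active cores form a remainder.

The vector $v$ uses only scarce colors, whose capacities $k_c-s_c$ are integers. By the integrality of bipartite transportation polytopes, we can make $v$ integral without increasing its cost. Transfer it to the remainder by (R). For each remaining core $a$, open the best facility of the assigned color in $B_a$.

Let $S$ consist of these facilities, of $Y$, and of $T\setminus I$.

**Lemma 7.** *Suppose that the guesses are correct and the final list $\mathcal N$ avoids $\mathcal U$. With probability at least $\epsilon$, we have $\#(S)\le\mathbf k$ and $\mathrm{cost}(S)\le2\,\mathrm{OPT}+O(\epsilon)$.*

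*Proof.* Since $\Delta\ge\Lambda(m)$, inequality (6) and Theorem 2 give $\#(S)\le\mathbf k$ with probability at least $1-2\epsilon$.

We bound the cost with the dummy facility added to $S$. The zones of the remaining cores cost at most $\epsilon$ plus the middle term of (7). If $a$ is closed in favor of $h$, its zone costs at most $\epsilon/m+|Z_a|\,d(a,h)$, and the second summand is part of $\pi(a,h)$.

A client $j\in J$ pays at most $(1+\epsilon)d(j,T\cup Y)$, unless $a(j)$ is a nearest point of $T\cup Y$ and is closed, say in favor of $h$. In that case it pays at most an additional $d(a(j),h)$. If $d(j,a(j))\le\epsilon\,d(a(j),h)$, this amount is part of $\pi(a(j),h)$. Otherwise it is at most $d(j,a(j))/\epsilon\le D_j(T)/\epsilon$.

The event that $a(j)$ is closed depends only on $Y$. It is therefore independent of $T$, and it has probability at most $2/M$. By part 3 of Theorem 2, the additional payments not covered by prices have expected total $O(V/(M\epsilon))=O(\epsilon V)$.

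The expected sum of the prices is the last term of (7), and $2V$ is at most the first term. By part 2 of Theorem 2, the expected cost is at most $2\,\mathrm{OPT}+O(\epsilon)$. By Markov's inequality, the cost is within a factor $1+4\epsilon$ of this bound with probability at least $3\epsilon$. It is then less than $3$, so no client uses the dummy facility. The count and cost bounds hold together with probability at least $\epsilon$. ∎

### 5.5 Proof of Theorem 1

A *trial* guesses $Q$, computes the cores, and runs at most $m+1$ phases. At the end of each phase it tosses a coin. On heads, it rounds as in Section 5.4, pads $S$ if $\#(S)\le\mathbf k$, and stops. On tails, it adds a random core of $\mathcal N$ to $X$. The trial is abandoned if any step cannot be carried out.

Consider a phase with $X\subseteq\mathcal U$ and correct guesses. If $\mathcal N$ avoids $\mathcal U$, heads yields the desired solution with probability at least $\epsilon$, by Lemma 7. Otherwise, tails adds a new element of $\mathcal U$ to $X$ with probability at least $1/|\mathcal N|$, and $|\mathcal N|$ is bounded by (8). The second case occurs at most $m$ times.

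A trial therefore succeeds with probability at least $1/(f_2(q,\epsilon)\log^{m(m+1)}n)$ for a computable $f_2$. For every $a$, the quantity $\log^an$ is at most $n$ times a computable function of $a$. So the success probability is at least $1/(f_3(q,\epsilon)\,n)$.

We abort the process of Section 4.2 when its number of non-proper rings exceeds $(q/\theta+m)/\epsilon$, an event already counted as a failure in Lemma 2. Each trial then takes time $f_4(q,\epsilon)\,n^{O(1)}$.

Run $f_3(q,\epsilon)\,n^2$ trials for each value of $U$. Return the cheapest feasible set found, including the one from Section 3.2. Since $q\le2^t$, rescaling $\epsilon$ proves the theorem. Upper bounds on the groups only add linear constraints to $\mathcal P$, so the proof covers them as well. ∎

## 6 Conclusion

We have shown that the number of groups alone confines the inapproximability of diversity-aware $k$-median. For arbitrary budgets, requirements and overlaps, the factor $2+\epsilon$ is achievable in time $f(t,\epsilon)\,n^{O(1)}$.

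Two questions remain. First, we do not reach the lower bound $1+2/e$. The factor $2$ arises both in the rounding process and in the replacement of an option by its proxy. Second, our function $f$ is a tower of exponentials of constant height, so the result classifies the complexity of the problem but does not give a practical algorithm.

## References

1. N. Alon, R. Yuster, U. Zwick. Color-coding. J. ACM, 1995.
2. D. Arthur, S. Vassilvitskii. $k$-means++: The advantages of careful seeding. SODA 2007.
3. R. Bredereck, P. Faliszewski, R. Niedermeier, P. Skowron, N. Talmon. Mixed integer programming with convex/concave constraints: Fixed-parameter tractability and applications to multicovering and voting. Theor. Comput. Sci., 2020.
4. J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-Clustering via iterative randomized rounding. arXiv:2604.06046.
5. J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229.
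6. V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. STOC 2025.
7. V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. ICALP 2019.
8. Z. Friggstad, Y. Zhang. Tight analysis of a multiple-swap heuristic for budgeted red-blue median. ICALP 2016.
9. A. Gadekar, S. Thejaswi. Capacitated fair-range clustering: Hardness and approximation algorithms. arXiv:2505.15905.
10. K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. STOC 2002.
11. R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018.
12. H. W. Lenstra, Jr. Integer programming with a fixed number of variables. Math. Oper. Res., 1983.
13. S. Li, O. Svensson. Approximating $k$-median via pseudo-approximation. SIAM J. Comput., 2016.
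14. R. Mettu, C. G. Plaxton. The online median problem. SIAM J. Comput., 2003.
15. OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
16. C. Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. ACM Trans. Algorithms, 2016.
17. S. Thejaswi, A. Gadekar, B. Ordozgoiti, A. Gionis. Diversity-aware clustering: Computational complexity and approximation algorithms. arXiv:2401.05502.
18. S. Thejaswi, A. Gadekar, B. Ordozgoiti, M. Osadnik. Clustering with fair-center representation: Parameterized approximation algorithms and heuristics. KDD 2022.
19. S. Thejaswi, B. Ordozgoiti, A. Gionis. Diversity-aware $k$-median: Clustering with fair center representation. ECML PKDD 2021. arXiv:2106.11696.

## 7 Proofs

### 7.1 Proof of Lemma 1

Distances from clients to masses are measured by $\hat d$, which satisfies
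$$|\hat d(j,i)-\hat d(j',i)|\le d(j,j')\le\hat d(j,i)+\hat d(j',i).$$
Let $x^j$ be an assignment attaining $V_j$. Let $L_j$ be the least radius around $j$ that contains mass at least $1+\epsilon$. It is finite because $I\ne\emptyset$, and $|L_j-L_{j'}|\le d(j,j')$. Call $j$ *rigid* if $V_j<\epsilon^3L_j$.

**Representatives.** Scan the rigid clients in order of increasing $V_j$. Make $j$ a representative unless it is *near* an earlier representative $a$, meaning $d(j,a)\le\epsilon L_a$.

Let $a$ and $a'$ be representatives, with $a$ the earlier one, and put $D=d(a,a')$. Then $L_a<D/\epsilon$ and $L_{a'}<2D/\epsilon$, so $3(V_a+V_{a'})<D$. The balls of radii $3V_a$ and $3V_{a'}$ around them are therefore disjoint, and each has mass at least $2/3$. It follows that $L_a,L_{a'}\le2D$. In particular, the balls of radius $\epsilon L_a$ around distinct representatives are disjoint.

**Near clients adopt $x^a$.** Let $j$ be any client near $a$, and now put $D=d(j,a)$. We have $V_a\le2V_j$. For rigid $j$ this follows from the scanning order, and otherwise from $V_j\ge\epsilon^3(1-\epsilon)L_a$.

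Let $\omega=\frac12\|x^a-x^j\|_1$. The mass at distance less than $L_a$ from $a$ is below $1+\epsilon$. Outside this region, $x^a$ and $x^j$ each use mass at most $2V_j/L_a$. Since $\sum_i\max\{x^a_i,x^j_i\}=1+\omega$, we get $\omega\le\epsilon+4V_j/L_a$, and hence
$$\omega D\le\epsilon D+4\epsilon V_j.$$
The mass common to $x^a$ and $x^j$ gives $(1-\omega)D\le V_a+V_j\le3V_j$. Thus $D\le4V_j$ and $\omega D\le8\epsilon V_j$.

As $x^a$ is optimal for $a$, switching $j$ from $x^j$ to $x^a$ costs at most $2\omega D\le16\epsilon V_j$. We make this switch for all near clients.

**Collapsing bundles.** The *bundle* of $a$ consists of the masses $x^a_i$ on the spare facilities $i$ within distance $\epsilon^2L_a$ of $a$. Let $p_a\le1$ be its total. All spare mass outside the bundles stays in place as separate pieces. We move each nonempty bundle to one of its facilities, where it forms a single piece.

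For a client that is not near $a$, the move multiplies its distances to this mass by at most $1+2\epsilon^2/(\epsilon-\epsilon^2)\le1+3\epsilon$. The clients near $a$ use the whole bundle. Choosing $i$ with probability $x^a_i/p_a$ would therefore preserve, in expectation, their cost on the bundle and the mass of every color.

Minimize this linear cost over all such probability distributions, subject to the $q$ constraints that no color gains mass. At a vertex, at most $q$ bundles have a fractional distribution. Move each of those to its cheapest facility. The cost does not increase, and each color gains mass at most $q$.

**Freeing mass.** Let $e_a$ be the mass of $x^a$ farther than $\epsilon^2L_a$ from $a$, so that $e_a\le V_a/(\epsilon^2L_a)$. Multiply the collapsed piece of $a$ by $1-\eta e_a$, and every other piece by $1-\eta$. Scale the assignments in the same way. Every client loses mass at most $\eta$, and a client near $a$ loses at most $2\eta e_a$.

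If mass within distance $L_j$ of $j$ belonged to the bundle of $a'$, then $L_{a'}\le2L_j+\epsilon^2L_{a'}$. That mass has therefore moved by at most $6\epsilon^2L_j$. So mass at least $(1+\epsilon)(1-\eta)\ge1$ remains within distance $2L_j$ of $j$, and $j$ can replace its loss there. This costs at most $2\eta L_j\le2\epsilon V_j$ if $j$ is not rigid. It costs at most $4\eta e_aL_j=O(\epsilon^2)V_j$ if $j$ is rigid and near $a$. The total fractional cost is at most $(1+O(\epsilon))V$.

Finally, let $g_c$ be the mass removed from color $c$. For an uncollapsed piece, $y'_i(1-y'_i)$ is at most $1/\eta$ times the mass removed from it. No fixed facility is closer than $L_a$ to $a$, because its mass is $2$. Hence $1-p_a=e_a+e'_a$, where $e'_a$ is the mass of $x^a$ on options within distance $\epsilon^2L_a$ of $a$. The collapsed piece of $a$ thus has $y'_i(1-y'_i)\le2p_ae_a+e'_a$, while $\eta p_ae_a$ was removed from it.

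The balls are disjoint, so $\sum_ae'_a\le m$. Therefore $N_c\le2g_c/\eta+m$. The new mass of color $c$ is at most $y(G_c)+q-g_c$, and the lemma follows. ∎

### 7.2 Proof of Lemma 4

Put $\Delta'=\Delta_{|Q|+1}$. For a scarce $o\in O$, let $n_o$ be its number of clients. Its *target* is a nearest facility in $(O\setminus\{o\})\cup G$. Let $\rho_o$ be the distance to the target, or $\infty$ if there is none. Call $o$ *removable* if $n_o\rho_o\le\gamma$.

**Few facilities are removable.** Suppose that a color $c\notin Q$ has $3\Delta'$ removable facilities. The graph on them that joins each to its target has out-degree at most one, so it is $3$-colorable. We can thus choose $\Delta'$ of them, none of which is the target of another. Delete these from $O$ and add their targets.

The cost grows by at most $\Delta'\gamma=\epsilon/q$. Color $c$ loses $\Delta'$ facilities. Only spare facilities are added, at most $\Delta'\le\Delta-\Delta'$ of them. So $Q\cup\{c\}$ is good, contradicting the choice of $Q$.

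Call a scarce $o\in O$ *regular* if it is not removable and its clients cost at most $\gamma'$ in total. At most $3q\Delta'+2/\gamma'=m/4$ scarce facilities of $O$ are irregular.

**The cores.** For each scarce facility $i$, let $\varrho_i>0$ be the least $r$ with
$$r\cdot|\{j\in C:d(j,i)\le r\}|\ge\gamma'.$$
Scan the scarce facilities in order of increasing $\varrho_i$. Keep $i$ if its distance to every facility kept earlier exceeds $2K\varrho_i$.

For a kept $i$, let $B$ be the set of facilities within distance $2\varrho_i$ of $i$, and $Z$ the set of clients within distance $K\varrho_i$ of $i$. Discard $i$ if $B$ contains a spare facility. Otherwise, create a core $a\in B$ minimizing $\sum_{j\in Z}d(j,a)$, with $B_a=B$ and $Z_a=Z$.

Disjointness and part 1 are immediate. Part 2 holds because $B$ has diameter at most $4\varrho_i$, while every client outside $Z$ is at distance at least $(K-2)\varrho_i=4\varrho_i/\epsilon$ from $B$.

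**Regular facilities lie in cores.** Let $o$ be regular. At least half of its clients are within distance $2\gamma'/n_o$ of it, so
$$\varrho_o\le2\gamma'/n_o<\rho_o/(6K).$$
Some kept $i$ has $\varrho_i\le\varrho_o$ and $d(i,o)\le2K\varrho_o$. Its sets $B$ and $Z$ lie within distance $3K\varrho_o<\rho_o/2$ of $o$. Hence $B$ contains no spare facility, and $o$ is the unique nearest facility of $O$ to every point of $B\cup Z$.

If $d(i,o)>2\varrho_i$, the clients within distance $\varrho_i$ of $i$ would cost more than $\gamma'$, contradicting regularity. So $o\in B$, and $o$ is the only facility of $O$ in $B$.

**The exceptional sets.** Call a core $a$ *vacant* if $B_a$ contains no regular facility. At most $m/4$ vacant cores contain an irregular one. Every other vacant core has $B_a\cap O=\emptyset$, so its zone costs more than $\gamma'$ in $O$. There are at most $2/\gamma'\le m/4$ of these. In total, at most $m/2$ cores are vacant.

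Let $H$ consist of the irregular scarce facilities of $O$ and, for each vacant core, a facility of $O$ nearest to it. Let $\mathcal U$ consist of the vacant cores and of the cores whose regular facility lies in $H$. Both sets have size at most $m$. For $a\notin\mathcal U$, let $o_a$ be the regular facility in $B_a$. Part 3 now follows from the properties of regular facilities established above. ∎
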